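# Affine Variational Inequalities with Noncompact Operators: A Degree Theory on ℓ² and Its Collapse on L²

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies affine variational inequalities (AVIs) on separable Hilbert spaces. The operator is assumed only to be bounded and to admit a linear a priori bound on the solutions (an $R_0$-operator). Suppose that the metric projection onto the constraint set is weakly sequentially continuous, as it is for generalized polyhedral convex sets and for the positive cone of $\ell^2$. We construct a homotopy invariant degree for all $R_0$-operators and obtain existence and stability theorems and, on cones, a characterization of unique solvability. On the positive cone of $L^2(0,1)$ no such degree exists: $I$ and $-I$ are joined by a path of $R_0$-operators. Moreover, a problem on that cone with a strongly copositive operator can fail to have even approximate solutions. Thus two basic existence theorems of linear complementarity hold on a separable, σ-finite $L^2(\mu)$ exactly when $\mu$ is purely atomic.

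**Keywords:** Infinite-dimensional affine variational inequality, Linear complementarity problem, Topological degree, Solution existence, Solution stability, P-operator

## 1 Introduction

Much of the existence theory for finite-dimensional affine variational inequalities (AVIs) and *linear complementarity problems* (LCPs) rests on a continuation principle. If a matrix can be deformed into the identity while an a priori bound on the solutions is preserved, then the problem is solvable for every constant term. This principle gives the existence theorem for strictly copositive matrices, results of Karamardian's type, and the degree-theoretic stability theory of Gowda and Pang; see [1, Chapters 3 and 6], [2], and [3]. Unique solvability of LCPs is characterized by the theorem of Samelson, Thrall, and Wesler [4] on P-matrices.

Yen and Yang [5] introduced AVIs on generalized polyhedral convex sets in normed spaces. They asked for existence theorems, stability results, and error bounds similar to the finite-dimensional ones. Error bounds were obtained by Lim, Tuan, and Yen [6] for polyhedral sets and closed-range operators on Hilbert spaces.

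The existence theorems known to us in infinite dimensions impose additional structure on the operator $M$. Typical assumptions are monotonicity [7], weak lower semicontinuity of the quadratic form [8], compactness of $I-M$ [9], or order conditions [10]. Some restriction of this kind seems natural, because the invertible operators on an infinite-dimensional Hilbert space form a contractible group [11], and the unit sphere is even Lipschitz contractible [12].

This paper asks whether the a priori bound alone suffices, allowing infinitely many inequality constraints. We work in separable Hilbert spaces, and the answer depends on the constraint set $K$.

- If the metric projection onto $K$ is weakly sequentially continuous, there is a degree for all bounded operators with a linear a priori bound. The continuation principle holds, and the solution sets are compact and upper semicontinuous in norm (Theorem 4.1). This covers the sets of [5] and the cone $\ell^2_+$.
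- If such a set $K$ is a cone, unique solvability for every constant term forces the a priori bound. This gives infinite-dimensional forms of the Samelson–Thrall–Wesler theorem (Theorems 4.2 and 4.3).
- On $L^2_+(0,1)$, the continuation principle and the existence theorem for strongly copositive operators are both false (Theorems 5.1 and 5.2).

Several ideas come from other subjects. Shinbrot [13] combined weak continuity with finite-dimensional approximation under a sign condition on a sphere. The asymptotic form of our perturbation theorem follows Furi, Martelli, and Vignoli [14]. Lemma 5.1 realizes the phenomenon of [12] with one linear operator and one positive part. Theorem 5.2 is inspired by the games without measurable equilibria of Simon [15], Hellman [16], and Simon and Tomkowicz [17]. Its two-copy argument is related to the bivariate uniqueness method of Aldous and Bandyopadhyay [18].

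Section 2 collects the basic tools. The degree is constructed in Sect. 3 and applied in Sect. 4. Problems on $L^2$ are treated in Sect. 5, and Sect. 6 contains concluding remarks.

## 2 A Priori Bounds and Weakly Continuous Projections

Throughout, $X$ is a real separable Hilbert space, $K\subset X$ is a nonempty closed convex set, and $\Pi$ is the metric projection onto $K$. *Operator* means bounded linear operator, and sets of operators carry the norm topology. Weak convergence is denoted by $\rightharpoonup$.

Given an operator $M$ on $X$ and $q\in X$, let $\mathrm{Sol}(M,q)$ be the set of all $x\in K$ satisfying

$$\langle Mx+q,y-x\rangle\ge 0\quad\forall y\in K. \tag{1}$$

This condition is equivalent to $x=\Pi(x-Mx-q)$. If $K$ is the positive cone of $L^2(\mu)$, then $\Pi z=z^+$ and (1) is the LCP

$$x\ge0,\qquad Mx+q\ge0,\qquad \langle Mx+q,x\rangle=0.$$

Robinson's *normal map* [19] is $F_M(z)=M\Pi z+z-\Pi z$. The projection $\Pi$ maps $F_M^{-1}(-q)$ bijectively onto $\mathrm{Sol}(M,q)$, with inverse $x\mapsto x-Mx-q$. Note that

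$$\|F_M(z)-F_{M'}(z)\|\le\|M-M'\|\,(\|z\|+\|\Pi 0\|). \tag{2}$$

**Definition 2.1.** We call $M$ an *$R_0$-operator*, and write $M\in R_0(K)$, iff there is a constant $C$ such that

$$\|x\|\le C(1+\|q\|)\quad\forall q\in X,\ \forall x\in \mathrm{Sol}(M,q).$$

We call $M$ a *Q-operator* iff $\mathrm{Sol}(M,q)\neq\emptyset$ for every $q\in X$.

For a cone, the bound is equivalent by scaling to $\|x\|\le C\|q\|$. For a finite-dimensional cone it is the usual condition $\mathrm{Sol}(M,0)=\{0\}$. The set $R_0(K)$ contains $I$ and is invariant under multiplication by positive scalars.

For a map $F:X\to X$, put $c(F)=\liminf_{\|z\|\to\infty}\|F(z)\|/\|z\|$.

**Lemma 2.1.** *One has $M\in R_0(K)$ if and only if $c(F_M)>0$. The set $R_0(K)$ is open.*

**Proof** Let $z\in X$, $x=\Pi z$, and $q=-F_M(z)$. Then $\|z\|\le(1+\|M\|)\|x\|+\|q\|$ and $\|x\|\le\|z\|+\|\Pi0\|$. So $M\in R_0(K)$ iff $\|z\|\le C'(1+\|F_M(z)\|)$ for some $C'$ and all $z$, which means that $c(F_M)>0$. By (2), $c(F_{M'})\ge c(F_M)-\|M-M'\|$. This gives openness. □

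**Definition 2.2.** The set $K$ has *property* (W) iff $z_k\rightharpoonup z$ implies $\Pi z_k\rightharpoonup\Pi z$.

Recall that a *generalized polyhedral convex set* is the intersection of a closed affine subspace with finitely many closed half-spaces.

**Proposition 2.1.** *The following sets, when nonempty, have property* (W):

(a) *generalized polyhedral convex sets;*

(b) *products of finite-dimensional closed convex sets in a countable Hilbert sum, in particular $\ell^2_+$ and all boxes in $\ell^2$;*

(c) *sets $\{x:Tx\in D\}$, where $T$ is a compact operator into a Banach space, $D$ is closed and convex, and $Tx_0\in\operatorname{int}D$ for some $x_0$.*

**Proof** (a) Write $K=L+P$, where $L$ is the lineality space of $K$ and $P=K\cap L^\perp$ is finite-dimensional. Then $\Pi=\Pi_L+\Pi_P$. The first term is linear, and the second factors through the orthogonal projection onto $\operatorname{span}P$.

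(b) The projection acts componentwise and maps bounded sets to bounded sets.

(c) Let $z_k\rightharpoonup z$ and $x_k=\Pi z_k$. By the chain rule for normal cones, $z_k-x_k=T^*\lambda_k$ with $\lambda_k$ normal to $D$ at $Tx_k$. If $D$ contains the ball of radius $\delta>0$ around $Tx_0$, then

$$\delta\|\lambda_k\|\le\langle z_k-x_k,x_k-x_0\rangle.$$

So $\{\lambda_k\}$ is bounded and $\{z_k-x_k\}$ is relatively compact in norm. If a subsequence converges to $\nu$, then $x_k\rightharpoonup z-\nu\in K$ along it, and $\nu$ is normal to $K$ at $z-\nu$. Hence $z-\nu=\Pi z$, and the assertion follows. □

Property (W) implies a splitting property of the Brezis–Lieb type [20].

**Lemma 2.2.** *Suppose that $K$ has property* (W) *and $h_k\rightharpoonup0$. Then, for every operator $M$ and all $z,w\in X$,*

$$F_M(z+h_k)-F_M(w+h_k)\to F_M(z)-F_M(w)\quad\text{in norm}.$$

**Proof** Put $D_k=\Pi(z+h_k)-\Pi(w+h_k)$, $D=\Pi z-\Pi w$, and $v_k=D_k-D$. Then $v_k\rightharpoonup0$, and it suffices to show that $\|v_k\|\to0$.

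The function $\psi=\frac12\|\cdot\|^2-\frac12\operatorname{dist}(\cdot,K)^2$ has gradient $\Pi$. For any $g_k\rightharpoonup 0$, dominated convergence gives

$$\psi(z+g_k)-\psi(w+g_k)=\int_0^1\langle\Pi(w+t(z-w)+g_k),z-w\rangle\,dt\to\psi(z)-\psi(w).$$

Apply this with $g_k=h_k+\tau v_k$, where $\tau>0$, and with $g_k=h_k$. Since $\Pi$ is nonexpansive, the two left-hand sides differ by $\tau\langle D_k,v_k\rangle$, up to an error of at most $\tau^2\|v_k\|^2$. Hence

$$\limsup_k|\langle D_k,v_k\rangle|\le\tau\sup_k\|v_k\|^2.$$

As $\tau$ is arbitrary, $\|v_k\|^2=\langle D_k,v_k\rangle-\langle D,v_k\rangle\to0$. □

**Lemma 2.3.** *Suppose that $K$ has property* (W), *$h_k\rightharpoonup0$, $\|h_k\|\ge\delta>0$, and $F_M(z+h_k)\to F_M(z)$ in norm for some $z$. Then $\{h_k\}$ has a subsequence $\{u_j\}$ such that, for all $a\in\{0,1\}^{\mathbb N}$ and $j\geq 1$, the sums $w_j(a)=\sum_{i\le j}a_iu_i$ satisfy*

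$$\|F_M(w_j(a))-F_M(w_{j-1}(a))\|\le2^{-j},\qquad \|w_j(a)\|^2\ge\frac{\delta^2}{2}\sum_{i\le j}a_i. \tag{3}$$

*Here $\mathbb N=\{1,2,\dots\}$ and $w_0(a)=0$.*

**Proof** By Lemma 2.2, $F_M(w+h_k)\to F_M(w)$ for every $w\in X$. At step $j$ there are only finitely many vectors $w=w_{j-1}(a)$. Choose $u_j$ so far along the sequence that $\|F_M(w+u_j)-F_M(w)\|\le2^{-j}$ and $|\langle w,u_j\rangle|\le\delta^2/4$ for all of them. □

## 3 A Degree for Weakly Continuous Maps

In this section and the next, $X$ is infinite-dimensional. Fix an orthonormal basis $\{e_j\}$, the standard one if $X=\ell^2$. Let $P_n:X\to\mathbb R^n$ list the first $n$ coordinates. The closed ball $B_R$ of radius $R$ around $0$ is given the *weak* topology, in which it is compact, metrizable, and contractible.

Let $\mathcal F$ be the class of weakly sequentially continuous maps $F:X\to X$ with $c(F)>0$. For $F\in\mathcal F$, the map $P_nF$ is continuous on $B_R$, and $F(B_R)$ is weakly compact.

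The finite sections of $F$ need not inherit the a priori bound. We therefore truncate only the equations and keep all the unknowns.

For a topological space $Y$ and a continuous map $f:Y\to\mathbb R^n\setminus\{0\}$, $n\ge2$, let $J(f,Y)$ be the image of the map in singular homology

$$f_*:H_{n-1}(Y)\to H_{n-1}(\mathbb R^n\setminus\{0\})=\mathbb Z.$$

If $g:Y'\to Y$ is continuous and $f\circ g$ is homotopic to $f'$ in $\mathbb R^n\setminus\{0\}$, then

$$J(f',Y')\subset J(f,Y). \tag{4}$$

**Lemma 3.1.** *Let $N>n\ge2$, and let $f=(f',f''):Y\to\mathbb R^n\times\mathbb R^{N-n}$ be continuous with $|f|>1$. Put $Y'=\{y\in Y:|f''(y)|<1\}$. Then $J(f,Y)\subset J(f',Y')$.*

**Proof** For $n\le j\le N$, put $f^j=(f_1,\dots,f_j)$ and

$$Y_j=\{y\in Y:|f_i(y)|<1/N\ \text{ for } j<i\le N\}.$$

The map $f^j$ has no zero on $Y_j$. For $j>n$, cover $Y_j$ by its open subsets $\{f_j>-1/N\}$ and $\{f_j<1/N\}$, whose intersection is $Y_{j-1}$. Since $f^{j-1}\ne0$ on $Y_{j-1}$, the map $f^j$ sends these subsets into the complements in $\mathbb R^j$ of the closed negative and the closed positive $j$-th half-axis, respectively.

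These complements are contractible, cover $\mathbb R^j\setminus\{0\}$, and intersect in $(\mathbb R^{j-1}\setminus\{0\})\times\mathbb R$. Their Mayer–Vietoris connecting homomorphism in dimension $j-1$ is therefore an isomorphism. By naturality,

$$J(f^j,Y_j)\subset J(f^{j-1},Y_{j-1}).$$

It remains to note that $Y_N=Y$ and $Y_n\subset Y'$. □

For $F\in\mathcal F$ and $R,\rho>0$, put

$$J_n(F;R,\rho)=J\big(P_nF,\ \{z\in B_R:|P_nF(z)|>\rho\}\big).$$

This subgroup of $\mathbb Z$ decreases as $\rho$ increases. Call $(R,\rho)$ *admissible* for $F$ iff $F^{-1}(B_{\rho+3})\subset B_R$. For each $\rho$, this holds for all large $R$.

The next lemma is the key step. It moves cycles from an arbitrarily large ball into a ball determined by the a priori bound.

**Lemma 3.2.** *Let $(R,\rho)$ be admissible for $F\in\mathcal F$, let $n\ge2$, and let $R'>0$. Then*

$$J_N(F;R',\rho+2)\subset J_n(F;R,\rho)\quad\text{for all sufficiently large }N.$$

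**Proof** With $P_0=0$, define $r:X\to B_R$ by

$$r(z)_j=\operatorname{sgn}(z_j)\Big(\min\{R^2,|P_jz|^2\}-\min\{R^2,|P_{j-1}z|^2\}\Big)^{1/2}.$$

Since $|r(z)_j|\le|z_j|$, this coordinate is a continuous function of $z_1,\dots,z_j$. Hence $r:B_{R'}\to B_R$ is weakly continuous. Also, $r(z)=z$ on $B_R$. So

$$O=\{z\in B_{R'}:|P_nF(r(z))-P_nF(z)|<1\}$$

is open in $B_{R'}$ and contains $B_{R'}\cap B_R$.

The compact sets $C_N=\{z\in B_{R'}:|P_NF(z)|\le\rho+3\}$ decrease, and by admissibility their intersection lies in $O$. Hence $C_N\subset O$ for all large $N$. Fix such an $N>n$.

The open subsets $U=\{|P_NF|>\rho+2\}$ and $V=\{|P_NF|<\rho+3\}$ cover the contractible space $B_{R'}$. By the Mayer–Vietoris sequence, $H_{N-1}(U\cap V)\to H_{N-1}(U)$ is onto. Together with Lemma 3.1, this gives

$$J_N(F;R',\rho+2)=J(P_NF,U\cap V)\subset J(P_nF,Y'),$$

where $Y'\subset U\cap V\subset O$ and $|P_nF|>\rho+1$ on $Y'$.

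Thus $r$ maps $Y'$ into $\{z\in B_R:|P_nF(z)|>\rho\}$, and the linear homotopy between $P_nF\circ r$ and $P_nF$ has no zero on $Y'$. Now apply (4). □

Recall that a *supernatural number* is a formal product $\prod_pp^{\alpha_p}$ over the primes, with $\alpha_p\in\{0,1,\dots,\infty\}$.

**Definition 3.1.** For $F\in\mathcal F$, let $\mathcal D(F)$ be the set of integers $k\ge0$ with the following property: there is $\rho>0$ such that, for every $R>0$, one has $J_n(F;R,\rho)\subset k\mathbb Z$ for all sufficiently large $n$. If $0\in\mathcal D(F)$, put $\deg F=0$. Otherwise, let $\deg F$ be the supernatural number whose set of positive integer divisors is $\mathcal D(F)$.

The definition makes sense because $\mathcal D(F)$ contains $1$ and is closed under taking divisors and least common multiples. Lemma 3.2 gives the criterion

$$k\in\mathcal D(F)\iff J_n(F;R,\rho)\subset k\mathbb Z\ \text{ for some } n\ge2 \text{ and some admissible }(R,\rho). \tag{5}$$

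**Theorem 3.1.** *Let $F,G\in\mathcal F$. The following assertions hold:*

(a) *If $\deg F\ne0$, then $F$ is surjective.*

(b) *If $\limsup_{\|z\|\to\infty}\|F(z)-G(z)\|/\|z\|<\min\{c(F),c(G)\}$, then $\deg F=\deg G$.*

(c) *If $F$ is bijective, then $\deg F=1$.*

**Proof** (a) Given $y\in X$, take an admissible pair with $\rho>\|y\|$. By (5), $J_n(F;R,\rho)\neq0$ for every $n\ge2$.

If $P_nF-P_ny$ had no zero on $B_R$, it would be null-homotopic in $\mathbb R^n\setminus\{0\}$. On $\{|P_nF|>\rho\}$ it is linearly homotopic to $P_nF$, so we would get $J_n(F;R,\rho)=0$. Hence there are $z_n\in B_R$ with $P_nF(z_n)=P_ny$. Any weak cluster point $z$ of this sequence satisfies $F(z)=y$.

(b) Let $k\in\mathcal D(G)$, and let $\rho'$ be the number given by Definition 3.1. Both maps are bounded on balls, so there are $0<\varepsilon<c$ and $b\ge0$ such that

$$\|F(z)\|\ge c\|z\|-b,\qquad\|F(z)-G(z)\|\le\varepsilon\|z\|+b\qquad\forall z\in X.$$

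Put $R=(\rho+3+b)/c$. Then $(R,\rho)$ is admissible for $F$, and $\varepsilon R+b<\rho-\rho'$ if $\rho$ is large.

For $z\in B_R$ with $|P_nF(z)|>\rho$, every point of the segment from $P_nF(z)$ to $P_nG(z)$ then has norm greater than $\rho'$. By (4),

$$J_n(F;R,\rho)\subset J_n(G;R,\rho')\subset k\mathbb Z$$

for large $n$. So $k\in\mathcal D(F)$ by (5). The reverse inclusion follows by symmetry.

(c) Let $(R,\rho)$ be admissible. By compactness, $F$ is a homeomorphism of $B_R$ onto $F(B_R)\supset B_{\rho+3}$ for the weak topologies. Restrict $F^{-1}$ to the sphere of radius $\rho+1$ in $\operatorname{span}\{e_1,\dots,e_n\}$ and apply (4). This gives $J_n(F;R,\rho)=\mathbb Z$ for all $n\ge2$. So $\mathcal D(F)=\{1\}$ by (5). □

## 4 Existence, Stability, and Uniqueness

If $K$ has property (W) and $M\in R_0(K)$, then $F_M\in\mathcal F$, and we put $\deg M=\deg F_M$. Recall that the *LCP degree* of a finite $R_0$-matrix is the Brouwer degree of its normal map [1, Chapter 6].

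**Theorem 4.1.** *Suppose that $K$ has property* (W) *and $M\in R_0(K)$. The following assertions hold:*

(a) *The degree is constant on each connected component of $R_0(K)$, and $\deg I=1$.*

(b) *If $\deg M\ne0$, then every operator in the component of $M$ is a Q-operator.*

(c) *If $M_k\to M$, $q_k\to q$, and $x_k\in\mathrm{Sol}(M_k,q_k)$, then a subsequence of $\{x_k\}$ converges in norm to a point of $\mathrm{Sol}(M,q)$. In particular, $\mathrm{Sol}(M,q)$ is compact, and the solution map is upper semicontinuous at $(M,q)$.*

(d) *Let $K=\ell^2_+$, and let $M=M_1\oplus M_2\oplus\cdots$ have finite diagonal blocks with LCP degrees $d_1,d_2,\dots$. Then $\deg M=\prod_j|d_j|$, the product being $0$ if some $d_j=0$.*

**Proof** (a) If $\|M'-M\|<c(F_M)/2$, then (2) and Theorem 3.1(b) give $\deg M'=\deg M$. Since $F_I$ is the identity, $\deg I=1$.

(b) This follows from (a) and Theorem 3.1(a).

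(c) Put $z_k=x_k-M_kx_k-q_k$, so that $F_{M_k}(z_k)=-q_k$. By (2) and $c(F_M)>0$, the sequence $\{z_k\}$ is bounded and $F_M(z_k)\to-q$. Pass to a subsequence with $z_k\rightharpoonup z$. Then $F_M(z)=-q$.

If $z_k\not\to z$ in norm, Lemma 2.3 applies to a subsequence of $h_k=z_k-z$. Taking $a=(1,1,\dots)$ in (3), we get vectors with norms tending to infinity and with bounded images under $F_M$. This contradicts $c(F_M)>0$. So $x_k=\Pi z_k\to\Pi z\in\mathrm{Sol}(M,q)$.

(d) Let $n\ge2$ be the total size of the first $m$ blocks. Then $P_nF_M=f\circ P_n$, where $f$ is the normal map of $M_1\oplus\dots\oplus M_m$. The map $f$ vanishes only at $0$ and has Brouwer degree $D_m=d_1\cdots d_m$. Hence $J_n(F_M;R,\rho)\subset D_m\mathbb Z$.

Equality holds for admissible $(R,\rho)$, because $|f|\ge\rho+3$ on the sphere of radius $R$ in $\mathbb R^n$. By Definition 3.1 and (5), $k\in\mathcal D(F_M)$ iff $D_m\in k\mathbb Z$ for some $m$. □

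**Corollary 4.1.** *Suppose that $K$ has property* (W). *If $M+tI\in R_0(K)$ for all $t\ge0$, then $M$ is a Q-operator. This holds, in particular, if $K$ is a cone, $M\in R_0(K)$, and $\langle Mx,x\rangle\ge0$ on $K$.*

**Proof** Under the first hypothesis, the segment from $M$ to $I$ lies in $R_0(K)$. Under the second, any $x\in\mathrm{Sol}(M+tI,q)$ satisfies $t\|x\|^2\le-\langle q,x\rangle$, so $M+tI\in R_0(K)$ for $t>0$ as well. □

**Remark 4.1.** The set $R_0(\ell^2_+)$ has infinitely many components. Let $N_m$ be the $m\times m$ matrix with diagonal entries $-1$ and all other entries $2$; the case $m=3$ is an example of Murty [21]. Its principal minors are nonzero, so it is an $R_0$-matrix. For $q=(1,\dots,1)$, the solutions are $0$, of index $1$, and the $m$ coordinate vectors, each of index $-1$. Hence $\deg(N_m\oplus I)=m-1$. Infinite values also occur: $\deg(N_3\oplus N_3\oplus\cdots)=2^\infty$.

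In the next theorem, the a priori bound is a conclusion, as in Banach's inverse mapping theorem.

**Theorem 4.2.** *Let $K$ be a closed convex cone with property* (W). *For any operator $M$, the following properties are equivalent:*

(a) *Problem* (1) *has exactly one solution for every $q$;*

(b) *Problem* (1) *has at most one solution for every $q$, $M\in R_0(K)$, and $\deg M\ne0$.*

*If they hold, then $\deg M=1$ and the solution depends continuously on $q$ in norm.*

**Proof** By Theorems 3.1 and 4.1, we only need to show that (a) implies $M\in R_0(K)$.

Suppose that $F=F_M$ is bijective and $c(F)=0$. By positive homogeneity, there are unit vectors $h_k$ with $F(h_k)\to0=F(0)$. Every weak cluster point of $\{h_k\}$ is a zero of $F$, so $h_k\rightharpoonup0$.

Apply Lemma 2.3. By (3), the limit $y(a)=\lim_jF(w_j(a))$ is uniform in $a$, so $y$ is norm continuous on the compact space $\{0,1\}^{\mathbb N}$. The closed sets $\{a:y(a)\in F(B_m)\}$, $m\in\mathbb N$, cover this space because $F$ is surjective. By Baire's theorem, one of them contains all sequences with some prescribed initial segment.

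For a finitely supported sequence $a$ of this kind, $y(a)=F(w_j(a))$ for large $j$. Injectivity gives $\|w_j(a)\|\le m$. Since $a$ may contain arbitrarily many ones, this contradicts (3). □

An operator $M$ on $\ell^2$ is a *P-operator* iff the inequalities $h_i(Mh)_i\le0$ for all $i$ imply $h=0$; see [22]. As in finite dimensions, this holds iff the LCP has at most one solution for every $q$. Indeed, the difference of two solutions satisfies these inequalities. Conversely, if $h$ satisfies them, then both $h^+$ and $h^-=(-h)^+$ are solutions for $q=(Mh)^+-Mh^+$.

Thus *the LCP on $\ell^2$ is uniquely solvable for every $q$ if and only if $M$ is a P-operator and an $R_0$-operator of nonzero degree.*

**Remark 4.2.** The P-property alone does not give the a priori bound, as $\operatorname{diag}(1/j)$ shows. The degree condition cannot be dropped either. Let $S$ be the forward shift and $M=I-2S$. This triangular operator is a P-operator. Any solution satisfies $0\le2Sx\le x+q$, so $\|x\|\le\|q\|$. But for $q=-e_1$ a solution would satisfy $x_j\ge2^{j-1}$, which is impossible in $\ell^2$.

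For translation-invariant problems of finite range, the degree condition is automatic.

**Theorem 4.3.** *Let $M$ be the convolution with a finitely supported kernel on $\ell^2(\mathbb Z^d)$. The LCP is uniquely solvable for every $q$ if and only if $M$ is both a P-operator and an $R_0$-operator.*

**Proof** Necessity follows from Theorem 4.2. For sufficiency we use periodic approximation, as in the standard proof that injective cellular automata are surjective.

Let $\|F_M(z)\|\ge c\|z\|$ for all $z$, where $c>0$. On $N$-periodic vectors, $M$ acts as a matrix $M_N$ of order $N^d$. Apply the inequality to a periodic vector truncated to a cube of $k^d$ periods, divide by $k^{d/2}$, and let $k\to\infty$. The boundary terms disappear, and we get $|F_{M_N}(z)|\ge c|z|$.

Next, $M_N+tI$ is an $R_0$-matrix for $t>0$. Otherwise there is a nonzero periodic $x\ge0$ with $(Mx)_i=-tx_i$ whenever $x_i>0$. Put $h_i=e^{-\varepsilon|i|}x_i$, so that $h\in\ell^2(\mathbb Z^d)$. As $\varepsilon\downarrow0$, one has $e^{\varepsilon|i|}(Mh)_i\to(Mx)_i$ uniformly in $i$. Since $x$ takes finitely many values, $h_i(Mh)_i\le0$ for all $i$ when $\varepsilon$ is small. This contradicts the P-property.

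Hence $M_N$ has LCP degree $1$, and $F_{M_N}$ is surjective. Given $q$, take $N=2k+1$ and extend the restriction of $q$ to $\{-k,\dots,k\}^d$ periodically. The periodic normal equation has a solution whose norm on this cube is at most $\|q\|/c$. A coordinatewise cluster point $z$ of these solutions belongs to $\ell^2(\mathbb Z^d)$ and satisfies $F_M(z)=-q$. Uniqueness follows from the P-property. □

## 5 Linear Complementarity Problems on L²

Write $L^2=L^2(0,1)$ and regard $(0,1)$ as a probability space. Choose independent standard Gaussian variables $\gamma_1,\gamma_2,\dots$ on it, and let $\mathcal G$ be their closed linear span. Every $g\in\mathcal G$ is a centered Gaussian variable, so

$$\|g\|=\sqrt2\,\|g^+\|. \tag{6}$$

**Lemma 5.1.** *There is an operator $A:L^2\to\mathcal G$ with $\|Ax\|\ge\|x\|/2$ for all $x$, whose range is orthogonal to $\gamma_{7^k}$ for all $k\ge1$, and such that*

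$$\|g-\lambda A(g^+)\|\ge\tfrac16\|g\|\quad\forall g\in\mathcal G,\ \forall\lambda\in\mathbb R. \tag{7}$$

**Proof** Let $\Gamma$ be a linear isometry of $L^2$ into the closed span of $\{\gamma_{5^k}:k\ge1\}$. With $\sigma(i,j)=2^i3^j$, define

$$Bx=\sqrt{2\pi}\sum_{i,j\ge1}\langle x,\gamma_i\gamma_j-\delta_{ij}\rangle\,\gamma_{\sigma(i,j)},\qquad A=B+\tfrac12\Gamma.$$

The functions $\gamma_i\gamma_j$ $(i<j)$ and $(\gamma_i^2-1)/\sqrt2$ are orthonormal, so $B$ is bounded by Bessel's inequality. The operators $B$ and $\Gamma$ use disjoint sets of coordinates of $\mathcal G$, none indexed by a power of $7$. It remains to prove (7).

Let $g=\sum_ig_i\gamma_i$ have norm $1$. The variables $\gamma_i-g_ig$ are jointly independent of $g$ and have covariances $\delta_{ij}-g_ig_j$. Hence

$$\mathbb E[\gamma_i\gamma_j-\delta_{ij}\mid g]=g_ig_j(g^2-1).$$

Since $\mathbb E[g^+(g^2-1)]=1/\sqrt{2\pi}$, we obtain

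$$B(g^+)=\sum_{i,j}g_ig_j\gamma_{\sigma(i,j)},\qquad\|A(g^+)\|^2=1+\tfrac18.$$

Let $n$ be the least integer with $\sum_{i\le n}g_i^2\ge1/2$, and let $P$ be the orthogonal projection onto $\operatorname{span}\{\gamma_1,\dots,\gamma_n\}$. As $\sigma(i,j)>\max\{i,j\}$,

$$\|PA(g^+)\|^2\le\Big(\sum_{i<n}g_i^2\Big)^2+\tfrac18\le\tfrac38.$$

Put $v=A(g^+)/\|A(g^+)\|$. Then $\|Pg\|=\cos\alpha\ge1/\sqrt2$ and $\|Pv\|=\cos\beta\le1/\sqrt3$ for some $\alpha,\beta\in[0,\pi/2]$. The Cauchy–Schwarz inequality in the range and the kernel of $P$ gives $|\langle g,v\rangle|\le\cos(\beta-\alpha)$. Therefore

$$\operatorname{dist}(g,\mathbb Rv)\ge\sin(\beta-\alpha)\ge\frac1{\sqrt3}-\frac1{\sqrt6}>\frac16.$$

Now (7) follows by positive homogeneity. □

**Theorem 5.1.** *The following assertions hold:*

(a) *The segments from $I$ to $-A$ and from $-A$ to $-I$ lie in $R_0(L^2_+)$.*

(b) *Let $K_0$ be a nonempty closed convex set in a separable Hilbert space $X_0$, and let $M\in R_0(K_0)$. Then $M\oplus I$ is joined to the identity by a polygonal path in $R_0(K_0\times L^2_+)$.*

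**Proof** (a) Let $\lambda\ge0$ and $x\in\mathrm{Sol}(I-\lambda A,q)$. With $g=\lambda Ax\in\mathcal G$, we have $x=(g-q)^+$. Hence $\|x-g^+\|\le\|q\|$. By (7),

$$\tfrac16\|g\|\le\|g-\lambda A(g^+)\|=\lambda\|A(x-g^+)\|\le\lambda\|A\|\,\|q\|.$$

Thus $\|x\|\le(1+6\lambda\|A\|)\|q\|$. After multiplication by positive scalars, this covers the first segment except for its endpoint $-A$.

Now let $s\in[0,1]$ and $x\in\mathrm{Sol}(-(1-s)A-sI,q)$. Then $x\ge0$ and $(1-s)Ax+sx\le q$. If $s<1$, then (6) gives

$$\tfrac12(1-s)\|x\|\le(1-s)\|Ax\|\le\sqrt2\|q\|.$$

If $s=1$, then $0\le x\le q$. So the whole second segment lies in $R_0(L^2_+)$.

(b) Let $\Gamma_0$ be a linear isometry of $X_0$ into the closed span of $\{\gamma_{7^k}:k\ge1\}$. For an operator $N$ on $X_0$ and $s\in[0,1]$, put

$$T(N,s)(x,y)=(Nx,\,-Ay-s\Gamma_0x).$$

If $(x,y)$ solves the corresponding AVI with constant term $(q_1,q_2)$, then $x\in\mathrm{Sol}(N,q_1)$ and $Ay+s\Gamma_0x\le q_2$. By (6) and orthogonality,

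$$\tfrac14\|y\|^2+s^2\|x\|^2\le2\|q_2\|^2.$$

So $T(N,s)$ is an $R_0$-operator whenever $s>0$ or $N\in R_0(K_0)$. Together with (a), this shows that the polygonal path with vertices

$$M\oplus I,\quad T(M,0),\quad T(I,1),\quad T(I,0),\quad I\oplus I$$

lies in $R_0(K_0\times L^2_+)$. □

**Remark 5.1.** Since $\mathrm{Sol}(-I,q)=\emptyset$ unless $q\ge0$, no function on $R_0(L^2_+)$ has properties (a) and (b) of Theorem 4.1. Corollary 4.1 also fails on $L^2_+$. Indeed, $-A+tI$ is an $R_0$-operator for all $t\ge0$, while $-Ax-1\ge0$ is impossible because $Ax$ has mean zero. By assertion (b), all the components found in Remark 4.1 merge once an identity block on $L^2$ is appended.

An operator is *strongly copositive* on a cone $K$ iff $\langle Mx,x\rangle\ge c\|x\|^2$ on $K$ for some $c>0$. In finite dimensions, such an operator is a Q-operator on $\mathbb R^n_+$ [1, Theorem 3.8.5]. On $L^2_+$ this fails for an open set of data.

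**Theorem 5.2.** *There are an operator $M$ on $L^2$ and a bounded function $q$ such that $Mx\ge x$ for all $x\ge0$, and*

$$\inf_{x\ge0}\|x-(x-Mx-q)^+\|>0. \tag{8}$$

*In particular, $M$ is strongly copositive, and $\mathrm{Sol}(M',q')=\emptyset$ for all $(M',q')$ in a neighborhood of $(M,q)$.*

**Proof** Let $V$ be the set of finite words in the letters $1,2$, and give $\Omega=[1,2]^V$ the product Lebesgue measure. This probability space is isomorphic to $(0,1)$ modulo null sets, so we may work in $L^2(\Omega)$.

Put $a(\omega)=\omega_\emptyset$ and $(T_i\omega)_v=\omega_{iv}$ for $i=1,2$. The maps $T_i$ preserve the measure, and $a$, $T_1$, $T_2$ are independent. Define

$$Mx=x+5\,x\circ T_1+5\,x\circ T_2,\qquad q=-a.$$

Suppose that (8) fails. Then there are $x_k\ge0$ such that

$$r_k:=x_k-(a-5\,x_k\circ T_1-5\,x_k\circ T_2)^+\to0\quad\text{in }L^2.$$

First, we show that the values of $x_k$ asymptotically avoid an interval. Since $0\le x_k\le2+|r_k|$, we may assume that $x_k$ converges in law to some $\xi\ge0$. Then $\xi$ has the law of $(a-5\xi_1-5\xi_2)^+$, where $a,\xi_1,\xi_2$ are independent and each $\xi_i$ has the law of $\xi$.

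Put $u=\mathbb P(0<\xi<2/5)$. If $0<a-5\xi_1-5\xi_2<2/5$, then $0<\xi_1+\xi_2<2/5$. So some $\xi_i$ lies in $(0,2/5)$, an event of probability at most $2u$. Given $\xi_1$ and $\xi_2$, the variable $a$ must also lie in an interval of length $2/5$. Hence $u\le4u/5$, that is, $u=0$.

Next, let $\varphi_k$ be the indicator of $\{x_k>1/5\}$. With probability tending to $1$, one has $|r_k|<1/20$, and neither $x_k\circ T_1$ nor $x_k\circ T_2$ lies in $[1/50,19/50]$. On this event, $x_k>1/5$ if both values are below $1/50$, and $x_k<1/5$ otherwise. Therefore

$$\varepsilon_k:=\mathbb P\big(\varphi_k\ne(1-\varphi_k\circ T_1)(1-\varphi_k\circ T_2)\big)\to0. \tag{9}$$

With $p_k=\mathbb E\varphi_k$, this gives $|p_k-(1-p_k)^2|\le\varepsilon_k$. So $p_k\to p=(3-\sqrt5)/2$.

Finally, for $s\in[0,1]$, obtain $\omega^s$ from $\omega$ by resampling each coordinate independently with probability $s$. Put

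$$h_k(s)=\mathbb E[\varphi_k(\omega)\varphi_k(\omega^s)].$$

Approximating $\varphi_k$ in $L^2$ by functions of finitely many coordinates shows that $h_k$ is a uniform limit of polynomials. So $h_k$ is continuous, with $h_k(0)=p_k$ and $h_k(1)=p_k^2$.

The pairs $(T_i\omega,T_i\omega^s)$, $i=1,2$, are independent copies of $(\omega,\omega^s)$. Thus (9) yields

$$|h_k(s)-(1-2p_k+h_k(s))^2|\le2\varepsilon_k\quad\forall s\in[0,1].$$

Every $h\in(p^2,p)$ is a value of $h_k$ for all large $k$. Hence $h=(1-2p+h)^2$ on a whole interval, which is absurd. This proves (8).

For the last assertion, let $\|M'-M\|\le1/2$ and $x\in\mathrm{Sol}(M',q')$. Complementarity gives $\|x\|\le2\|q'\|$. The norm in (8) is then at most $2\|M'-M\|\,\|q'\|+\|q'-q\|$. This is impossible when $(M',q')$ is close to $(M,q)$. □

We can now determine on which $L^2$ spaces the two classical existence theorems survive.

**Theorem 5.3.** *Let $\mu$ be a σ-finite measure such that $L^2(\mu)$ is separable and nonzero, and let $K=L^2_+(\mu)$. The following properties are equivalent:*

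(a) *$\mu$ is purely atomic;*

(b) *$K$ has property* (W);

(c) *Every operator in the component of $I$ in $R_0(K)$ is a Q-operator;*

(d) *Every strongly copositive operator is a Q-operator;*

(e) *$I$ and $-I$ lie in different components of $R_0(K)$.*

**Proof** Proposition 2.1(b) shows that (a) implies (b). Theorem 4.1, or the Brouwer degree if the space is finite-dimensional, shows that (b) implies (c).

The strongly copositive operators form a convex subset of $R_0(K)$ containing $I$, so (c) implies (d). Since $-I$ is not a Q-operator, (c) also implies (e).

Suppose that (a) fails. By the isomorphism theorem for separable nonatomic measure algebras, $L^2(\mu)$ is isometrically lattice isomorphic to $X_0\oplus L^2(0,1)$, where $X_0$ is the atomic part. If $M$ is the operator of Theorem 5.2, then $I\oplus M$ violates (d). By Theorem 5.1(a), $(-I)\oplus(-I)$ is joined in $R_0(K)$ to $(-I)\oplus I$. By Theorem 5.1(b), the latter is joined to the identity. So (e) fails as well. □

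## 6 Conclusions

On separable Hilbert spaces, a linear a priori bound is enough for a degree theory of AVIs whenever the projection onto the constraint set is weakly sequentially continuous. In this setting we have obtained existence and stability theorems of the kind requested in [5], with no compactness or monotonicity of the operator and with infinitely many constraints allowed. For pointwise nonnegativity constraints in $L^2(0,1)$, the corresponding existence theorems are false.

We have shown that property (W) is necessary for the continuation principle only among the cones $L^2_+(\mu)$. Other sets, such as the positive cone of $H_0^1(\Omega)$ in dimension at least two, deserve further study. We also do not know whether $R_0(L^2_+)$ is connected without appending an identity block.
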